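# Near-Optimal Episode and Measurement Complexity in Continuous-Time Reinforcement Learning via Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (CTRL), the agent pays both for episodes and for measurements of the state. For $N$ episodes of length $T$ with $m$ measurements each, the best known regret bound under general function approximation is $\widetilde O\big(d^2+d\sqrt{N(\mathrm{Var}+T^2/m)}\big)$ (Zhao et al., 2025a). Here $d$ is the complexity of the model class and $\mathrm{Var}$ is the variance of the total reward. Under the same assumptions, and with the same measurements, we replace $T^2/m$ by $T/m$. When the agent chooses its measurement times, the leading term improves further to $\Gamma^2/m$, where $\Gamma\le\sqrt T$ is the time integral of the standard deviation of the reward rate. Without knowing $\mathrm{Var}$ or $\Gamma$, our algorithm finds an $\epsilon$-optimal policy with $\widetilde O(d^2\mathrm{Var}/\epsilon^2)$ episodes and $\widetilde O(d^2\Gamma^2/\epsilon^2)$ measurements, up to terms of order $1/\epsilon$. We prove that these leading terms are optimal up to logarithmic factors, even among algorithms that adapt their measurement times to the observed states.

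## 1 Introduction

A controlled diffusion collects reward at every instant, but a learner sees its state only at finitely many times. Learning therefore consumes two resources, episodes and measurements. Either can be the expensive one: resetting a robot may cost far more than reading its sensors, while in a clinical study every test has a price.

Zhao et al. (2025a) gave the first variance-dependent guarantee for this problem under general function approximation. Their algorithm, CT-MLE, combines optimism with maximum likelihood estimation (MLE) and satisfies

$$
\mathrm{Regret}(N)=\widetilde O\Bigg(d^2+d\sqrt{\sum_{n=1}^N\mathrm{Var}^{u_n}+\sum_{n=1}^N\sum_k\Delta_{n,k}^2}\Bigg),\tag{1}
$$

where $\mathrm{Var}^{u_n}$ is the variance of the total reward in episode $n$ and the $\Delta_{n,k}$ are the measurement gaps. With $m$ measurements, the last term is of order at least $T^2/m$ per episode, although the total reward is at most one. It does not shrink even for a deterministic system. This raises our first question:

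> *How much regret does a finite number of measurements really cause?*

Bound (1) leads to a measurement complexity of $\widetilde O(d^2T^2/\epsilon^2)$. Its authors conjecture that the instance has no effect on this complexity. They leave open whether their bounds are tight, and whether the gaps can be tuned online. Our second question is:

> *Can one algorithm, with no prior knowledge of the instance, use a near-optimal number of episodes and of measurements?*

Our contributions are as follows.

- **A sharper regret bound.** On any fixed grid, we replace $\sum_k\Delta_{n,k}^2$ in (1) by the smaller of this sum and the largest gap. For equal gaps $\Delta$, the term $T\Delta$ becomes $\Delta$. A second form of the bound has an instance-dependent leading term that vanishes for deterministic systems (Theorem 5.7(a)).

- **Measurement design.** Our algorithm, CT-DMLE (Continuous-Time Designed MLE), measures where the plausible models disagree most. It competes with the best schedule and the best unbiased return estimator for the true instance (Theorem 5.7(b,c)). It can also set its own measurement budget, which gives the episode and measurement complexities in the abstract simultaneously (Theorem 5.10).

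- **Matching lower bounds.** We construct four-dimensional SDEs with Lipschitz coefficients on which no algorithm improves the leading terms by more than logarithmic factors (Theorem 5.11). Thus the measurement complexity does depend on the instance, through $\Gamma$ rather than $\mathrm{Var}$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Variance is denoted by $\mathbb V$. The squared Hellinger distance is $\mathbb H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$.

## 2 Additional Related Work

### 2.1 Continuous-time reinforcement learning

The closest work is Zhao et al. (2025a). We adopt its setting, its complexity measures and its device of one random measurement inside each gap. We know of no later improvement of (1). Zhao et al. (2025b) treat general function approximation with noisy drift observations and obtain bounds exponential in $T$. Treven et al. (2023) measure deterministic systems at times of largest model uncertainty. Our design rule is in that spirit, and in that of Chernoff (1959). Zhang et al. (2023) study the trade-off between episodes and temporal resolution in Monte Carlo evaluation of linear-quadratic systems. More recent work addresses different models: smooth Euler discretizations at a fixed horizon (Blanchet et al., 2026), model-free learning under ellipticity (Mou, 2026), and Poisson decision epochs (Guo et al., 2026).

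### 2.2 Variance-aware reinforcement learning

Optimistic MLE was analyzed by Liu et al. (2022). Z. Wang et al. (2024) showed that it is second-order and nearly horizon-free in discrete time, using an inequality of K. Wang et al. (2024) that relates means, variances and Hellinger distance. Jia et al. (2024) prove variance-dependent lower bounds for contextual bandits in terms of the eluder dimension. Z. Wang et al. (2024) and Zhao et al. (2025a) work one transition at a time and use a recursion on higher moments. We instead compare the laws of whole episodes, as Foster, Block and Misra (2024) do in imitation learning.

## 3 Problem Setup

**Stochastic Differential Equation Formulation.** A model is a pair $\theta=(f,g)$ in a known class $\Theta$, which contains the true model $\theta^*$. Under a policy $u\in\Pi$, the state $x(t)\in\mathcal X$ solves

$$
dx(t)=f(x(t),u(x(t)))\,dt+g(x(t),u(x(t)))\,dw(t),\qquad x(0)=x_{\rm ini}.
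$$

The solution is assumed to be unique in law and strong Markov. For $y=(u,x,t)\in\mathcal Y:=\Pi\times\mathcal X\times(0,T]$, let $p_\theta(\cdot\mid y)$ be the density of the state reached from $x$ after time $t$. Densities are taken with respect to a $\sigma$-finite measure $\nu_y$ that does not depend on $\theta$. This covers Lebesgue densities as well as degenerate diffusions. Put

$$
b_t=b(x(t),u(x(t))),\qquad Y=\int_0^Tb_t\,dt,\qquad R_\theta(u)=\mathbb E_\theta Y .
$$

A subscript $*$ stands for $\theta^*$.

**Learning Protocol.** A *schedule* $S$ picks increasing measurement times in $(0,T]$, each as a function of a random seed and the earlier observations. The seed and the observed states form the *record*, whose law is $P_\theta^{u,S}$. The $k$-th measurement gives a *transition* $(y_k,x_k)$. Here $y_k$ consists of the policy, the previously observed state and the elapsed time, and $x_k\sim p_\theta(\cdot\mid y_k)$.

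In episode $n$, the agent picks a policy $u_n$ and a schedule from a menu $\mathcal S_n$, which may depend on earlier episodes. Two menus matter most.

- *Fixed grid.* Given $0=t_0<\dots<t_q=T$, let $I_k=(t_{k-1},t_k]$ and $\Delta_k=t_k-t_{k-1}$. The menu has a single schedule, which measures at $t_1,\dots,t_q$ and at one uniform time in each $I_k$. These are the $2q$ measurements of CT-MLE. Write $\bar\Delta=\max_k\Delta_k$ and $\boldsymbol\Delta^2=\sum_k\Delta_k^2$, with a subscript $n$ in episode $n$.
- *Budget $m$.* The menu $\mathcal S(m)$ contains all schedules with at most $m$ measurements.

**Performance Metrics.** With $u^*$ an optimal policy, $\mathrm{Regret}(N)=\sum_{n\le N}(R_*(u^*)-R_*(u_n))$. A policy $u$ is $\epsilon$-optimal if $R_*(u^*)-R_*(u)\le\epsilon$. The episode and measurement complexities count the episodes and measurements spent to find such a policy. The $\lambda$-total complexity averages them with weights $1-\lambda$ and $\lambda$.

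## 4 CTRL with Maximum Likelihood Estimation and Measurement Design

**Algorithm 1: CT-DMLE**

*Input:* $\Pi$, $\Theta$, $b$, radius $\beta$. For $n=1,2,\dots$:

1. Let $\mathcal L_n(\theta)=\sum_{i<n}\sum_k\log p_\theta(x_{i,k}\mid y_{i,k})$ and $\mathcal P_n=\{\theta:\mathcal L_n(\theta)\ge\sup_{\Theta}\mathcal L_n-\beta\}$.
2. Choose $(u_n,\theta_n)\in\arg\max_{u\in\Pi,\,\theta\in\mathcal P_n}R_\theta(u)$.
3. Receive the menu $\mathcal S_n$, or obtain it from Algorithm 2.
4. Choose $(S_n,\theta_n',\theta_n'')$ attaining at least half of
$$h_n:=\sup_{S\in\mathcal S_n}\ \sup_{\theta',\theta''\in\mathcal P_n}\mathbb H^2\big(P_{\theta'}^{u_n,S},P_{\theta''}^{u_n,S}\big).$$
5. Run $u_n$ with schedule $S_n$ and store the transitions $(y_{n,k},x_{n,k})$.

As usual, we assume that the maximum in step 2 is attained and that all choices are measurable.

**Maximum Likelihood Estimation.** Steps 1 and 2 are those of CT-MLE, except that one joint likelihood replaces its two separate likelihoods. On a fixed grid this is the only change, since step 4 has no schedule to choose.

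**Measurement Design.** The best measurement times depend on the unknown model. As long as $\theta^*\in\mathcal P_n$, however, $h_n$ bounds the distance between $\theta_n$ and $\theta^*$ under *every* schedule in the menu. The analysis can therefore use a schedule tailored to $\theta^*$ that the agent never runs.

**Adaptive Measurement Budget.** Algorithm 2 sets the budget from lower confidence bounds on two quantities introduced in Definition 5.2.

**Algorithm 2: Stopping rule and budget**

*Input:* accuracy $\epsilon$, cap $M$, current $u_n$ and $\mathcal P_n$.

1. If $\mathrm{wid}_n:=\sup_{\theta,\theta'\in\mathcal P_n}|R_\theta(u_n)-R_{\theta'}(u_n)|\le\epsilon$, stop and output $u_n$.
2. Let $v_n=\inf_{\theta\in\mathcal P_n}\mathrm{Var}_\theta^{u_n}$ and $\gamma_n=\inf_{\theta\in\mathcal P_n}\Gamma_\theta^{u_n}$.
3. Set $m_n=2\big\lceil(\gamma_n^2+T\epsilon)/(v_n+\epsilon)\big\rceil$. Abort if $\sum_{i\le n}m_i>M$. Otherwise return $\mathcal S_n=\mathcal S(m_n)$.

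## 5 Analysis of CT-DMLE

**Assumption 5.1.** *The agent knows $b$ and $x_{\rm ini}$. We have $0\le b\le1$, and $Y\le1$ almost surely under $\theta^*$ for every policy.*

This is the assumption of Zhao et al. (2025a). The agent can discard in advance all models that violate it, so we take it to hold for every $\theta\in\Theta$.

**Definition 5.2.** *The total variance and the integrated deviation of a policy $u$ are*

$$
\mathrm{Var}_\theta^u=\mathbb V_\theta[Y],\qquad \Gamma_\theta^u=\int_0^T\sqrt{\mathbb V_\theta[b_t]}\,dt .
$$

*We omit the subscript when $\theta=\theta^*$, and write $\mathrm{Var}^\Pi$ and $\Gamma^\Pi$ for the suprema over $u$. The within-gap variance of $u$ on a grid is*

$$
\Lambda^u=\sum_k\Delta_k\int_{I_k}\mathbb E_*\,\mathbb V_*[b_t\mid x(t_{k-1})]\,dt .
$$

**Proposition 5.3.** *In every model, $\mathrm{Var}^u_\theta\le(\Gamma^u_\theta)^2\le TR_\theta(u)\le T$. Moreover, $\Lambda^u\le\min\{\bar\Delta R_*(u),\boldsymbol\Delta^2/4\}$. If $b(x,u(x))$ and $f^*(x,u(x))$ are $L_1$- and $L_2$-Lipschitz in $x$ and $\|g^*\|_F\le G$, then*

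$$
\Lambda^u\le\tfrac12L_1^2G^2e^{2L_2\bar\Delta}\sum_k\Delta_k^3 .
$$

Next we recall the two measures of complexity of $\Theta$.

**Definition 5.4** (Russo and Van Roy, 2013; Liu et al., 2022). *Let $\psi_\theta(y)=\mathbb H^2(p_\theta(\cdot\mid y),p_*(\cdot\mid y))$. A sequence $(y_j)$ in $\mathcal Y$ is $\epsilon$-independent if for each $j$ some $\theta$ satisfies $\sum_{i<j}\psi_\theta(y_i)\le\epsilon<\psi_\theta(y_j)$. The eluder dimension $d_{1/\epsilon}$ is the largest length of an $\epsilon'$-independent sequence with $\epsilon'\ge\epsilon$, taken to be at least one.*

Allowing all scales $\epsilon'\ge\epsilon$ is the standard convention. Zhao et al. (2025a) print the definition at a single scale. We read their bound with the standard convention, which the eluder pigeonhole argument requires.

**Definition 5.5.** *The bracketing number $\mathcal C_{1/\epsilon}$ is the least number of pairs $(\underline p,\bar p)$ with $\sup_y\int(\bar p-\underline p)\,d\nu_y\le\epsilon$ such that every $p_\theta$ lies between the two functions of some pair.*

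The natural estimators of $R_\theta(u)$ can be as large as $T$. We therefore measure their size by a bounded-mean-oscillation condition instead of their range.

**Definition 5.6.** *Fix $(u,S)$. A function $Z$ of the record has scale $B>0$ if there are $\sigma$-fields $\mathcal H_1\subseteq\dots\subseteq\mathcal H_q$ on records and an adapted sequence $(Z_k)$, with $Z_0=0$ and $Z_q=Z$, such that*

$$
\mathbb E_\theta[(Z-Z_{k-1})^2\mid\mathcal H_k]\le B^2\quad\text{a.s., for all }k\in[q]\text{ and }\theta\in\Theta .
$$

*It is unbiased if $\mathbb E_\theta Z=R_\theta(u)$ for all $\theta\in\Theta$.*

For example, $|Z|\le B$ implies scale $B$. We can now state the main theorem.

**Theorem 5.7.** *Let Assumption 5.1 hold and let $\delta\in(0,1)$. Suppose the menus allow at most $M\ge2$ measurements in total. Set*

$$
\beta=2\log(\mathcal C_M/\delta)+2,\qquad D=d_{M/2}\,\beta\log(eM).
$$

*With probability at least $1-2\delta$, Algorithm 1 satisfies the following.*

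*(a) On fixed grids, with $\Lambda_n$ the within-gap variance of $u_n$ on the $n$-th grid,*

$$
\mathrm{Regret}(N)\lesssim D+\sqrt{D\sum_{n=1}^N\Big(\mathrm{Var}^{u_n}+\min\{\bar\Delta_n,\boldsymbol\Delta_n^2\}\Big)},\tag{2}
$$

$$
\mathrm{Regret}(N)\lesssim D\Big(1+\max_n\bar\Delta_n\Big)+\sqrt{D\sum_{n=1}^N\big(\mathrm{Var}^{u_n}+\Lambda_n\big)}.\tag{3}
$$

*(b) With budgets $m_n\ge1$,*

$$
\mathrm{Regret}(N)\lesssim D\Big(1+\max_n\frac T{m_n}\Big)+\sqrt{D\sum_{n=1}^N\Big(\mathrm{Var}^{u_n}+\frac{(\Gamma^{u_n})^2}{m_n}\Big)},\tag{4}
$$

*and also $\mathrm{Regret}(N)\lesssim D+\sqrt{D\sum_n(\mathrm{Var}^{u_n}+T/m_n)}$.*

*(c) For arbitrary menus, simultaneously for all $S_n^\circ\in\mathcal S_n$ and all unbiased $Z^{(n)}$ of scale $B$ for $(u_n,S_n^\circ)$,*

$$
\mathrm{Regret}(N)\lesssim DB+\sqrt{D\sum_{n=1}^N\mathbb V_*[Z^{(n)}]}.
$$

*Proof sketch.* The full proof is in Appendix B. It has three steps.

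- Likelihood concentration, an eluder argument and a chain rule for the Hellinger distance give $\sum_nh_n\lesssim D$.
- An unbiased $Z$ has mean $R_{\theta_n}(u_n)$ under $\theta_n$ and mean $R_*(u_n)$ under $\theta^*$. A change of measure then bounds the regret of episode $n$ by a multiple of $\sqrt{\mathbb V_*[Z]\,h_n}+Bh_n$.
- It remains to exhibit estimators of small variance. They appear only in the proof, so they may use control variates and sampling densities computed from $\theta^*$. ∎

**Remark 5.8.** Let $\mathbf m_N\ge2$ be the total number of grid cells, so that $M=2\mathbf m_N$. Then $d_{M/2}=d_{\mathbf m_N}$, and $\beta$ is at most a constant times the radius of Zhao et al. (2025a). Hence (2) implies their bound on every grid, with smaller logarithmic factors. For equal gaps $\Delta$, the per-episode measurement term under the square root compares as follows.

| Setting | Bound (1) | Theorem 5.7(a) |
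|---|---|---|
| Assumption 5.1 only | $T\Delta$ | $\min\{1,T\}\,\Delta$ |
| Lipschitz, as in Proposition 5.3 | $T\Delta$ | $L_1^2G^2e^{2L_2\Delta}\,T\Delta^2$ |
| Deterministic true dynamics | $T\Delta$ | $0$ |

The last two rows use (3). By the first row, a constant measurement rate already gives regret $O(D+\sqrt{DN})$, with no polynomial factor in $T$.

**Remark 5.9.** Part (c) exploits structure of which the algorithm is not told. Suppose that one state coordinate, such as wealth, accumulates the reward in every model. Then $Z=Y$ is observed by a single measurement at time $T$. With budget $m_n=1$, the regret is $O\big(D+\sqrt{D\sum_n\mathrm{Var}^{u_n}}\big)$, and there is no measurement term at all.

We turn to the episode and measurement complexities.

**Theorem 5.10.** *Let Assumption 5.1 hold, let $T\ge1$ and $\epsilon\in(0,1)$, and define $\beta$ and $D$ as above. Suppose $M\ge CDT/\epsilon^2$ for a large absolute constant $C$. With probability at least $1-2\delta$, Algorithm 1 with Algorithm 2 outputs an $\epsilon$-optimal policy after $N$ episodes, where*

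$$
N\lesssim D\Big(\frac{\mathrm{Var}^\Pi}{\epsilon^2}+\frac1\epsilon\Big),\qquad\sum_{n=1}^Nm_n\lesssim D\Big(\frac{(\Gamma^\Pi)^2}{\epsilon^2}+\frac T\epsilon\Big).
$$

A valid cap exists whenever $D=o(M)$. Both bounds hold on the same run, so they control the $\lambda$-total complexity for all $\lambda$ at once. The second is always $O(DT/\epsilon^2)$, compared with $\widetilde O(DT^2/\epsilon^2)$ from (1).

**Theorem 5.11.** *Let $T\ge1$, $0<\gamma^2\le T$ and $0<v\le\alpha:=\min\{1,\gamma^2\}$. Let $L\ge1$ and $K\ge2$ be integers. Call a problem admissible if it consists of SDEs on $\mathbb R^4$ with Lipschitz coefficients and, for every choice of $\theta^*\in\Theta$, it satisfies Assumption 5.1 and*

$$
\mathrm{Var}^\Pi\le v,\quad\Gamma^\Pi\le\gamma,\quad|\Theta|=(K+1)^L,\quad d_{1/\epsilon'}\lesssim LK\log(e/\epsilon')\ \text{ for all }\epsilon'\in(0,1].
$$

*There is an absolute constant $c>0$ with the following properties.*

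*(a) For all $N,m\ge1$, there is an admissible problem on which every algorithm with budget $m$ has*

$$
\max_{\theta^*}\mathbb E\,\mathrm{Regret}(N)\ge c\min\Big\{\alpha N,\ \sqrt{L^2KN\,(v+\gamma^2/m)}\Big\}.
$$

*(b) For all $0<\epsilon\le c\alpha$, there is an admissible problem on which the following holds. If an algorithm, in every model and with probability at least $3/4$, outputs an $\epsilon$-optimal policy within $N_0$ episodes and $M_0$ measurements, then*

$$
N_0\ge cL^2Kv/\epsilon^2\qquad\text{and}\qquad M_0\ge cL^2K\gamma^2/\epsilon^2 .
$$

**Remark 5.12.** Admissible problems have $D=\widetilde O(L^2K)$. So part (a) matches the leading term of (4), and with $\gamma^2=T$ it matches that of (2) for equal gaps. This includes the product of the eluder dimension and $\beta$.

**Remark 5.13.** For $\epsilon\le c\min\{v,\gamma^2/T\}$, Theorems 5.10 and 5.11 show that the minimax $\lambda$-total complexity over admissible problems is

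$$
\widetilde\Theta\Big(L^2K\,\frac{(1-\lambda)v+\lambda\gamma^2}{\epsilon^2}\Big).
$$

This answers the conjecture of Zhao et al. (2025a) in the minimax sense. A small total variance does not reduce the measurement complexity, as they expected. But that complexity does depend on the instance, through $\Gamma^\Pi$, and its worst case is linear in $T$.

## 6 Conclusion and Limitations

**Conclusion.** The regret of optimistic MLE in continuous time is controlled by how accurately the return can be estimated from the available measurements. This removes a factor $T$ from the measurement term of the previous bound. It also identifies two separate parameters: $\mathrm{Var}^\Pi$ governs the number of episodes, and $(\Gamma^\Pi)^2$ governs the number of measurements.

**Limitations.** The results are statistical, and we report no experiments. Optimistic planning is treated as an oracle, as in earlier work. Measurement design and Algorithm 2 need further oracles, which the fixed-grid bounds do not. We do not show that the logarithms or the lower-order terms are necessary. The lower bound uses a degenerate diffusion, and it covers the range in which $\log|\Theta|$ is at most the bound on the eluder dimension.

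## A Additional Results from Main Paper

### A.1 Proof of Proposition 5.3

Minkowski's integral inequality gives $\sqrt{\mathrm{Var}_\theta^u}\le\Gamma_\theta^u$. Since $b_t\in[0,1]$, we have $\mathbb V[b_t]\le\min\{\mathbb Eb_t,1/4\}$. Cauchy–Schwarz then gives $(\Gamma_\theta^u)^2\le T\int_0^T\mathbb V_\theta[b_t]\,dt\le TR_\theta(u)$. The first bound on $\Lambda^u$ follows from $\mathbb E\,\mathbb V[b_t\mid x(t_{k-1})]\le\mathbb V[b_t]$.

For the last claim, run two independent solutions $x,x'$ from a common state and let $e(s)=\mathbb E\|x(s)-x'(s)\|^2$. Itô's formula gives $e(s)\le\int_0^s(2L_2e+2G^2)$. By Grönwall's lemma, $e(s)\le2G^2se^{2L_2s}$. Hence

$$
\mathbb V_*[b_{t_{k-1}+s}\mid x(t_{k-1})]\le\tfrac12L_1^2e(s)\le L_1^2G^2se^{2L_2s}.
$$

Integrate over $s\in(0,\Delta_k]$, multiply by $\Delta_k$ and sum. ∎

## B Proof of Main Theorem

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

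### B.1 Auxiliary lemmas

For bounded $Z$, the second inequality below is, up to constants, Lemma 4.3 of K. Wang et al. (2024). Foster, Block and Misra (2024) use a related stopping argument.

**Lemma B.1.** *Let $P$ and $Q$ be the laws of the record under two models, and let $H=\mathbb H(P,Q)$. Let $Z$ have scale $B$, and put $\bar z=\mathbb E_PZ$ and $v=\mathbb V_P[Z]$. Then*

$$
\mathbb E_Q(Z-\bar z)^2\le52v+100B^2H^2,\qquad|\mathbb E_QZ-\bar z|\le12\sqrt v\,H+15BH^2 .
$$

*Proof.* The case $k=1$ of Definition 5.6 gives $|\bar z|\le B$. Let $\tau$ be the first $k$ with $|Z_k|>3B$, and let $E$ be the event that there is such a $k$. By the tower property, $|\mathbb E_P[Z\mid\mathcal H_k]-Z_k|\le B$ for all $k$. So on $E$ the martingale $\mathbb E_P[Z\mid\mathcal H_k]-\bar z$ leaves $[-B,B]$. Doob's maximal inequality gives $P(E)\le v/B^2$.

On $\{\tau=k\}\in\mathcal H_k$ we have $|Z_{k-1}-\bar z|\le4B$, and therefore $\mathbb E_Q[(Z-\bar z)^2\mid\mathcal H_k]\le25B^2$. Define

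$$
F=(Z-\bar z)^2\mathbf 1_{E^c}+25B^2\mathbf 1_E\in[0,25B^2].
$$

Then $\mathbb E_Q(Z-\bar z)^2\le\mathbb E_QF$ and $\mathbb E_PF\le26v$. Let $p,q$ be densities of $P,Q$. Since $q\le2p+2(\sqrt q-\sqrt p)^2$, we get $\mathbb E_QF\le2\mathbb E_PF+100B^2H^2$. This proves the first claim. The second follows from Cauchy–Schwarz:

$$
\Big|\int(Z-\bar z)(\sqrt q+\sqrt p)(\sqrt q-\sqrt p)\Big|\le\Big(\sqrt v+\sqrt{52v+100B^2H^2}\Big)\sqrt2\,H .\qquad∎
$$

The next lemma is a truncated form of the Hellinger subadditivity of Jayram (2009) and Foster, Han, Qian and Rakhlin (2024). We give a direct proof.

**Lemma B.2.** *For every $\theta$, $u$ and $S\in\mathcal S(m)$,*

$$
\mathbb H^2(P_*^{u,S},P_\theta^{u,S})\le6\,\mathbb E_*\min\Big\{1,\sum_k\psi_\theta(y_k)\Big\}.
$$

*Proof.* Pad the record to exactly $m$ steps with dummy observations whose law is the same in both models. Let $L_k$ be the likelihood ratio of $\theta$ to $\theta^*$ after $k$ steps, and let $\Phi(L)=(1-L)/(1+L)\in[-1,1]$. If $p,q$ are the densities of the two records, then

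$$
\mathbb E_*\Phi(L_m)=\int p\,\frac{p-q}{p+q}=\frac12\int\frac{(p-q)^2}{p+q}\ge\mathbb H^2(p,q).
$$

Now condition on the seed and the first $k-1$ steps, and let $p,q$ denote the two densities of step $k$. Put $a=L_{k-1}/(1+L_{k-1})$ and $\tilde p=(1-a)p+aq$. If $a=0$, then $\Phi(L_k)=\Phi(L_{k-1})$. Otherwise, using $p=\tilde p+a(p-q)$, the conditional mean of $\Phi(L_k)-\Phi(L_{k-1})$ equals

$$
2a(1-a)\int\frac{p(p-q)}{\tilde p}=2a^2(1-a)\int\frac{(p-q)^2}{\tilde p}\le2a\int(\sqrt p-\sqrt q)^2\le4\psi_\theta(y_k).
$$

The first inequality is the Cauchy–Schwarz bound $a(1-a)(\sqrt p+\sqrt q)^2\le\tilde p$.

Let $A_k=\sum_{j\le k}\psi_\theta(y_j)$, and let $\tau$ be the last $k\le m$ with $A_k\le1$. The event $\{k\le\tau\}$ is determined before step $k$ is observed. Hence $\mathbb E_*\Phi(L_\tau)\le4\mathbb E_*A_\tau\le4\mathbb E_*\min\{1,A_m\}$. Finally, $\Phi(L_m)-\Phi(L_\tau)\le2\cdot\mathbf 1\{A_m>1\}\le2\min\{1,A_m\}$. ∎

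### B.2 Lemmas on confidence sets

The first lemma is the standard likelihood bound (see van de Geer, 2000).

**Lemma B.3.** *With probability at least $1-\delta$, for all $n$, we have $\theta^*\in\mathcal P_n$, and $\sum_{i<n}\sum_k\psi_\theta(y_{i,k})\le2\beta$ for all $\theta\in\mathcal P_n$.*

*Proof.* List the transitions $(y_j,x_j)$ in chronological order. Take $\mathcal C_M$ brackets of width $1/M$. For an upper bracket $\bar p$, let $\bar\psi(y)=\frac12\int(\sqrt{\bar p}-\sqrt{p_*})^2d\nu_y$. Given the past, the mean of $\sqrt{\bar p/p_*}$ at the $j$-th transition is at most

$$
\int\sqrt{\bar p\,p_*}\le1+\tfrac1{2M}-\bar\psi(y_j)\le\exp\big(\tfrac1{2M}-\bar\psi(y_j)\big).
$$

Apply Ville's inequality and a union bound. With probability at least $1-\delta$, for all brackets and all initial segments of the list,

$$
\sum_j\Big(\log\frac{\bar p(x_j\mid y_j)}{p_*(x_j\mid y_j)}+2\bar\psi(y_j)\Big)\le2\log(\mathcal C_M/\delta)+1 .
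$$

If $\bar p$ is the upper bracket of $p_\theta$, then $\psi_\theta\le2\bar\psi+\int(\sqrt{\bar p}-\sqrt{p_\theta})^2\le2\bar\psi+1/M$. So for all $\theta$ and $n$,

$$
\mathcal L_n(\theta)-\mathcal L_n(\theta^*)+\sum_{i<n}\sum_k\psi_\theta(y_{i,k})\le\beta .
$$

Both claims follow. ∎

**Lemma B.4.** *On the event of Lemma B.3, every sequence $\tilde\theta_n\in\mathcal P_n$ satisfies*

$$
\sum_n\min\Big\{1,\sum_k\psi_{\tilde\theta_n}(y_{n,k})\Big\}\lesssim D .
$$

*Proof.* In episode $n$, keep transition $k$ if $\sum_{k'<k}\psi_{\tilde\theta_n}(y_{n,k'})\le1$. The kept terms of an episode sum to at least its summand in the statement. List all kept transitions in order as $y_j$, and write $\psi_j$ for the function $\psi_{\tilde\theta_n}$ of the corresponding episode. Then $\sum_{i<j}\psi_j(y_i)\le\beta':=2\beta+1$ for all $j$.

We now apply the pigeonhole argument of Russo and Van Roy (2013). Fix $s\ge2/M$. Go through the indices with $\psi_j(y_j)>s$ in order, and put each in the first bin whose current members $i$ satisfy $\sum_i\psi_j(y_i)\le s$. An index passes over at most $\beta'/s$ bins, so at most $\beta'/s+1$ bins are used. Each bin is an $s$-independent sequence and has at most $d_{M/2}$ members. Therefore

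$$
\sum_j\psi_j(y_j)=\int_0^1\#\{j:\psi_j(y_j)>s\}\,ds\le2+d_{M/2}(1+\beta'\log M)\lesssim D.\qquad∎
$$

**Lemma B.5.** *There is an event $\mathcal E$ of probability at least $1-2\delta$ on which $\theta^*\in\mathcal P_n$ for all $n$, and $\sum_nh_n\lesssim D$. The sum is over all executed episodes.*

*Proof.* Let $X_n\in[0,1]$ be the average of $\min\{1,\sum_k\psi_\theta(y_{n,k})\}$ over the two choices $\theta=\theta_n'$ and $\theta=\theta_n''$. Let $\mathbb E_n$ denote expectation given the history before episode $n$. Step 4 of Algorithm 1, the triangle inequality and Lemma B.2 give

$$
h_n\le4\,\mathbb H^2\big(P_{\theta_n'}^{u_n,S_n},P_*^{u_n,S_n}\big)+4\,\mathbb H^2\big(P_{\theta_n''}^{u_n,S_n},P_*^{u_n,S_n}\big)\le48\,\mathbb E_nX_n .
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(\frac12\mathbb E_iX_i-X_i)$ is a supermartingale. So $\sum_n\mathbb E_nX_n\le2\sum_nX_n+2\log(1/\delta)$ with probability at least $1-\delta$. Intersect this event with that of Lemma B.3, and apply Lemma B.4 to $(\theta'_n)$ and to $(\theta''_n)$. ∎

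### B.3 Lemmas to control total variance

We now build the estimators. Fix a policy $u$, a grid with cells $I_k$, and a weight $\omega:(0,T]\to(0,W]$ with $\int_{I_k}dt/\omega(t)=1$ for each $k$. Measure at times $\tau_k\in I_k$ with density $1/\omega$, independent of each other and of the trajectory.

Let $\mu_t\in[0,1]$ satisfy $\int_0^T\mu_t\,dt\le2+2W$ on every trajectory. We require one of two conditions:

- $\mu$ is deterministic; or
- the grid states are also measured, and on $I_k$ the value $\mu_t$ is a function of $t,x(t_0),\dots,x(t_{k-1})$.

In both cases the following is a function of the record:

$$
Z=\sum_k\zeta_k,\qquad\zeta_k=\omega(\tau_k)(b_{\tau_k}-\mu_{\tau_k})+\int_{I_k}\mu_t\,dt .
$$

**Lemma B.6.** *The estimator $Z$ is unbiased and has scale $1+4W$, with $\mathcal H_k$ generated by the measurement times and states in $(0,t_k]$. This remains true if an independent copy of $(\tau_k)$ is also measured. In every model,*

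$$
\mathbb V_\theta[Z]=\mathrm{Var}_\theta^u+\mathbb E_\theta(Z-Y)^2,\qquad\mathbb E_\theta(Z-Y)^2\le\mathbb E_\theta\int_0^T\omega(t)(b_t-\mu_t)^2dt .
$$

*Proof.* Given the trajectory, the $\zeta_k$ are independent, with mean $\int_{I_k}b_t\,dt$ and variance at most $\int_{I_k}\omega(t)(b_t-\mu_t)^2dt$. This gives unbiasedness and both displayed statements.

Let $Z_k=\sum_{j\le k}\zeta_j$. Each cell has length at most $W$, so $|\zeta_k|\le2W$. Condition on the trajectory and on all measurement times in $(0,t_k]$, which together determine $\mathcal H_k$. Then $Z-Z_k$ has mean in $[0,1]$ and variance at most

$$
W\int_0^T(b_t+\mu_t)\,dt\le W(3+2W).
$$

Its second moment is thus at most $(1+2W)^2$. Adding $\zeta_k$ shows that $Z-Z_{k-1}$ has conditional second moment at most $(1+4W)^2$. ∎

**Lemma B.7.** *The fixed-grid schedule has an unbiased estimator of scale $1+4\bar\Delta$ with $\mathbb V_*[Z]\le\mathrm{Var}^u+2\Lambda^u$.*

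*Proof.* Take $\omega=\Delta_k$ on $I_k$ and $W=\bar\Delta$. For $t\in I_k$, let $\mu_t^*=\mathbb E_*[b_t\mid x(t_{k-1})]$, defined for every state through $p_*$. Let $A_k=\int_0^{t_k}\mu_t^*dt$, which depends only on $x(t_0),\dots,x(t_{k-1})$.

Under a wrong model, $A_k$ can be large. We therefore use $\mu_t=\mu_t^*\mathbf 1\{A_k\le2+2W\}$ on $I_k$, which meets the conditions of Lemma B.6. Since $\int b_t^2\,dt\le1$,

$$
\mathbb E_*\int_0^T\omega(t)(b_t-\mu_t)^2dt\le\Lambda^u+W\,\mathbb P_*(A_q>2+2W).
$$

Under $\theta^*$, the difference $Y-A_q=\sum_k\int_{I_k}(b_t-\mu_t^*)\,dt$ is a sum of martingale differences. Orthogonality and Cauchy–Schwarz give $\mathbb E_*(Y-A_q)^2\le\Lambda^u$. As $Y\le1$, Chebyshev's inequality bounds the last term of the display by $W\Lambda^u/(1+2W)^2\le\Lambda^u$. ∎

The next lemma samples in proportion to the standard deviation, as in Neyman (1934). Its second part lets the two variance parameters come from different models, which Algorithm 2 needs.

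**Lemma B.8.** *Let $q\ge1$ and $\theta_2\in\Theta$.*

*(i) Some schedule in $\mathcal S(q)$ has an unbiased estimator $Z$ of scale $1+8T/q$ with*

$$
\mathbb V_{\theta_2}[Z]\le\mathrm{Var}_{\theta_2}^u+2(\Gamma_{\theta_2}^u)^2/q .
$$

*(ii) Some $S\in\mathcal S(2q)$ has an unbiased estimator $Z$ of scale $1+8T/q$ such that, for all $\theta_1\in\Theta$,*

$$
\mathbb V_{\theta_1}[Z]\lesssim\mathrm{Var}_{\theta_1}^u+(\Gamma_{\theta_2}^u)^2/q+(1+T/q)^2\,\mathbb H^2\big(P_{\theta_1}^{u,S},P_{\theta_2}^{u,S}\big).
$$

*Proof.* Let $\sigma(t)^2=\mathbb V_{\theta_2}[b_t]$ and $\Gamma=\Gamma_{\theta_2}^u$. Define the probability density $\rho=\frac1{2T}+\frac\sigma{2\Gamma}$, or $\rho=1/T$ if $\Gamma=0$. Split $(0,T]$ into $q$ cells of equal $\rho$-mass. Take $\omega=1/(q\rho)$, $W=2T/q$ and the deterministic function $\mu_t=\mathbb E_{\theta_2}b_t$. Lemma B.6 gives

$$
\mathbb E_{\theta_2}(Z-Y)^2\le\int_0^T\frac{\sigma^2}{q\rho}\le\frac{2\Gamma^2}q ,
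$$

which proves (i).

For (ii), also measure an independent copy of the times, and let $Z'$ be the resulting estimator. Given the trajectory, $Z$ and $Z'$ are independent and identically distributed with mean $Y$. So in every model, $Z-Z'$ has mean zero and second moment $2\mathbb E_\theta(Z-Y)^2$. It has scale $2(1+8T/q)$, because $Z$ and $Z'$ use the same $\sigma$-fields. The first inequality of Lemma B.1, applied to $Z-Z'$, gives

$$
\mathbb E_{\theta_1}(Z-Y)^2\lesssim\Gamma^2/q+(1+T/q)^2\,\mathbb H^2\big(P_{\theta_1}^{u,S},P_{\theta_2}^{u,S}\big).
$$

Add $\mathrm{Var}_{\theta_1}^u$ to both sides. ∎

### B.4 Proof of Theorem 5.7

Work on $\mathcal E$, and let $r_n=R_*(u^*)-R_*(u_n)\le1$. Since $\theta^*\in\mathcal P_n$, optimism gives $r_n\le R_{\theta_n}(u_n)-R_*(u_n)$.

Let $S\in\mathcal S_n$, and let $Z$ be unbiased of scale $B$ for $(u_n,S)$. Both $\theta_n$ and $\theta^*$ lie in $\mathcal P_n$, so $\mathbb H^2(P_*^{u_n,S},P_{\theta_n}^{u_n,S})\le h_n$. Lemma B.1 yields

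$$
r_n\le12\sqrt{\mathbb V_*[Z]\,h_n}+15Bh_n .\tag{5}
$$

Sum over $n$, and use Cauchy–Schwarz and $\sum_nh_n\lesssim D$. This proves (c). Inserting Lemma B.7 gives (3), and inserting Lemma B.8(i) with $\theta_2=\theta^*$ gives (4).

For (2), combine (5), Lemma B.7 and $r_n\le1$ to get

$$
r_n\lesssim\sqrt{(\mathrm{Var}^{u_n}+\Lambda_n)h_n}+h_n+\min\{1,\bar\Delta_nh_n\}.
$$

Put $\chi_n=\min\{\bar\Delta_n,\boldsymbol\Delta_n^2\}$. Since $h_n\le1$, the last term is at most $\sqrt{\min\{\bar\Delta_n,\bar\Delta_n^2\}h_n}\le\sqrt{\chi_nh_n}$. Proposition 5.3 gives $\Lambda_n\le\chi_n$. Summing over $n$ proves (2).

The second bound in (b) follows in the same way, from $(\Gamma^{u_n})^2\le T$ and $\min\{1,Th_n/m_n\}\le\sqrt{Th_n/m_n}$. ∎

### B.5 Proof of Theorem 5.10

The abort rule keeps the number of measurements at most $M$, so Lemma B.5 applies. Work on $\mathcal E$ and define

$$
A_n=\frac{v_n}{\epsilon^2}+\frac1\epsilon,\qquad A_n'=\frac{\gamma_n^2}{\epsilon^2}+\frac T\epsilon .
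$$

Define $A$ and $A'$ likewise, with $\mathrm{Var}^\Pi$ and $\Gamma^\Pi$ in place of $v_n$ and $\gamma_n$. Since $\theta^*\in\mathcal P_n$, we have $A_n\le A$ and $A_n'\le A'$. Proposition 5.3 and $T\ge1$ give $1\le A_n\le A_n'$. Thus $m_n=2q\le4A_n'/A_n$, where $q=\lceil A_n'/A_n\rceil$.

Consider an executed episode $n$, and take any $\theta,\theta_1,\theta_2\in\mathcal P_n$. Apply Lemma B.1 to the estimator of Lemma B.8(ii), with $P$ and $Q$ the laws under $\theta_1$ and $\theta$. All squared Hellinger distances involved are at most $h_n$, so

$$
|R_\theta(u_n)-R_{\theta_1}(u_n)|\lesssim\sqrt{\big(\mathrm{Var}_{\theta_1}^{u_n}+(\Gamma_{\theta_2}^{u_n})^2/q\big)h_n}+(1+T/q)h_n .
$$

The supremum of the left side over $\theta$ is at least $\mathrm{wid}_n/2>\epsilon/2$. Take the infimum over $\theta_1,\theta_2$, divide by $\epsilon$, and use $A_n'/q\le A_n$. We obtain $1\lesssim\sqrt{A_nh_n}+A_nh_n$, and hence $1\lesssim A_nh_n$. It follows that

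$$
1\lesssim Ah_n,\qquad m_n\le4A_n'/A_n\lesssim A'h_n .
$$

Summing over executed episodes gives $N\lesssim DA$ and $\sum_nm_n\lesssim DA'$.

Any single requested budget is at most $4A'$, and $A'\le2T/\epsilon^2$. So for large $C$ the algorithm never aborts, and it must stop in step 1 of Algorithm 2. At that point, optimism gives $R_*(u^*)-R_*(u_n)\le\mathrm{wid}_n\le\epsilon$. ∎

## C Proof of Theorem 5.11

The episode is divided into many short slots. In each slot, fresh noise opens a gate with some probability, and both reward and information arrive only while the gate is open. Averaging over slots keeps the total variance small, but the agent cannot predict which slots are worth measuring. We embed in this system the multi-task bandit problem used by Cohen et al. (2017).

### C.1 Construction

Set

$$
T_0=\max\{1,\gamma^2\}\le T,\qquad p_0=\alpha/T_0,\qquad J=\lceil7\gamma^2/v\rceil,\qquad\ell=T_0/J .
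$$

Then $p_0\le1$ and $\ell\le1$, and

$$
p_0J\ell=\alpha,\qquad\alpha^2/p_0=\gamma^2,\qquad7\alpha\ell\le v,\qquad J\le8\gamma^2/v .\tag{6}
$$

Models are indexed by $\theta\in\{0,\dots,K\}^L$ and policies by $u\in[K]^L$. Let $e(\cdot)\in\{0,1\}^{LK}$ be the coordinatewise one-hot encoding, with the symbol $0$ encoded by zeros. Policy $u$ applies the constant control $e(u)$. For an amplitude $a_0\in(0,1]$ chosen later, put

$$
a=a_\theta(u)=\frac{a_0}L\langle e(\theta),e(u)\rangle\in[0,1].
$$

Let $\varphi(r)=\sin^2(2\pi r)$ on $\bigcup_{j\in[J]}[j-\frac12,j]$, and $\varphi=0$ elsewhere. Its derivative is Lipschitz and bounded by $2\pi$. Let $\chi(z)=(1-2\,\mathrm{dist}(z,\mathbb Z)/p_0)_+$, so that $\int_0^1\chi=p_0/2$ and $\int_0^1\chi^2=p_0/3$.

The state $(r,z,c,\eta)$ consists of a clock, a gate, a counter and a signal, and it starts at $0$. With $s=\varphi(r)\chi(z)$, the dynamics and the reward are

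$$
\begin{aligned}
dr&=dt/\ell,\qquad dz=\sigma_0(\sin2\pi r)_+\,dw_1,\qquad dc=s\,dt,\\
d\eta&=\ell^{-1}\big[-\eta+a\,\chi(z)(\varphi(r)+\varphi'(r))\big]dt+\sqrt{2/\ell}\,dw_2,\\
b&=s\,e^{-|c|}\,(1+\sin\eta)/2 .
\end{aligned}
$$

All coefficients are Lipschitz. We have $b\in[0,1]$ and $Y\le\int_0^Tse^{-c}dt=1-e^{-c(T)}\le1$, so Assumption 5.1 holds.

Slot $j$ is the clock interval $(j-1,j]$. The gate $z$ moves only in the first half of each slot, and $\varphi$ is nonzero only in the second half. Hence $s=G_j\varphi(r)$ on slot $j$, where $G_j=\chi(z(j\ell))$ for $j\le J$ and $G_j=0$ for $j>J$.

Choose $\sigma_0$ so large that the Gaussian increment of $z$ over a slot, taken modulo $1$, has density in $[2^{-1/J},2^{1/J}]$. Then the joint density of $(z(j\ell)\bmod1)_{j\le J}$ lies in $[\frac12,2]$, and

$$
\mathbb E[G_j^2\mid\text{the past at the start of slot }j]\le2p_0/3 .\tag{7}
$$

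From any starting state, $ds=\chi(z)\varphi'(r)\,dt/\ell$. Therefore $\eta^0=\eta-as$ is the Ornstein–Uhlenbeck process $d\eta^0=-\eta^0dt/\ell+\sqrt{2/\ell}\,dw_2$. It is independent of $(r,z,c)$, whose law does not depend on $a$.

Consider a transition over clock time $\Delta$, with primes marking the new state. Given $(r',z',c')$,

$$
\eta'\sim\mathcal N\big(e^{-\Delta}\eta+a(s'-e^{-\Delta}s),\ 1-e^{-2\Delta}\big).
$$

So we may take $\nu_y$ to be the law of $(r',z',c')$ times Lebesgue measure. For two values $a,\tilde a$, the transition laws satisfy

$$
\mathrm{KL}=\tfrac12(a-\tilde a)^2\,\mathbb E\kappa,\qquad\mathbb H^2=\mathbb E\big[1-e^{-(a-\tilde a)^2\kappa/8}\big],\qquad\kappa:=\frac{(s'-e^{-\Delta}s)^2}{1-e^{-2\Delta}} .\tag{8}
$$

Since $|s'-e^{-\Delta}s|\le\min\{1,8\Delta\}$ and $1-e^{-2\Delta}\ge\frac12\min\{1,\Delta\}$, we have $\kappa\le128$.

### C.2 Lemmas about the hard instances

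**Lemma C.1.** *The problem is admissible. There is an absolute constant $c_0>0$ such that, for $\theta\in[K]^L$, the suboptimality of $u$ is at least $c_0\alpha a_0\,\mathrm{err}(u,\theta)$, where $\mathrm{err}(u,\theta)=\#\{i:u_i\ne\theta_i\}/L$.*

*Proof. Integrated deviation.* We have $b_t\le s_t$, and $s_t=0$ after time $T_0$. By (7), $\Gamma_\theta^u\le T_0\sqrt{p_0}=\gamma$.

*Total variance.* Condition on the path of $z$. For $t<t'$, the conditional mean of $\sin\eta_{t'}$ given $\eta_t^0$ is $e^{-(t'-t)/\ell}$-Lipschitz in $\eta_t^0$. Also $\varsigma_t:=\mathbb V[\eta_t^0]\le1$. So the covariance of $\sin\eta_t$ and $\sin\eta_{t'}$ is at most $e^{-(t'-t)/\ell}$ in absolute value, and

$$
\mathbb V[Y\mid z]\le\frac14\iint s_ts_{t'}e^{-|t-t'|/\ell}\,dt\,dt'\le\frac\ell2\int s_t^2\,dt .
$$

By (7), the right side has mean at most $\alpha\ell/3$. Next,

$$
\mathbb E[Y\mid z]=F(G_1,\dots,G_J):=\frac12\int_0^Ts_te^{-c_t}\big(1+e^{-\varsigma_t/2}\sin(as_t)\big)dt .\tag{9}
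$$

The derivative of $F$ in $G_j$ has a contribution of size at most $3\ell/2$ through $s$, and at most $\ell$ through $c$. So $|\partial_jF|\le3\ell$. If the variables $z(j\ell)\bmod1$ were independent and uniform, the Efron–Stein inequality would give $\mathbb V[F]\le9\ell^2Jp_0/3=3\alpha\ell$. The bound on their joint density at most doubles this. Altogether, $\mathrm{Var}_\theta^u\le7\alpha\ell\le v$.

*Suboptimality.* By (9), the value depends only on $a$. Its derivative on $[0,1]$ is at least $\frac12e^{-1/2}\cos(1)\,\mathbb E\int s_t^2e^{-c_t}dt$. We have $\int s_t^2dt=\frac{3\ell}{16}\sum_jG_j^2$ and $c_t\le\frac\ell4\sum_jG_j$. Comparison with independent uniform gates and Jensen's inequality give

$$
\mathbb E\int s_t^2e^{-c_t}dt\ge\frac12\cdot\frac{3\ell}{16}\cdot J\cdot\frac{p_0}3\,e^{-\ell/4-\alpha/8}\ge\frac{e^{-3/8}}{32}\,\alpha .
$$

The claim follows, since the policy $u=\theta$ has $a=a_0$, while in general $a=a_0(1-\mathrm{err}(u,\theta))$.

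*Eluder dimension.* Let $\xi_\theta=(e(\theta)-e(\theta^*))/\sqrt{2L}$ and $\phi(y)=a_0\sqrt{\mathbb E\kappa/(4L)}\;e(u)$. Then $\|\xi_\theta\|\le1$ and $\|\phi(y)\|^2\le32$. By (8) and the bound $x/17\le1-e^{-x}\le x$ on $[0,16]$,

$$
\tfrac1{17}\langle\xi_\theta,\phi(y)\rangle^2\le\psi_\theta(y)\le\langle\xi_\theta,\phi(y)\rangle^2 .
$$

Let $y_1,\dots,y_n$ be $\epsilon''$-independent with $\epsilon''\ge\epsilon'$, and put $\Sigma_j=\epsilon''I+\sum_{i<j}\phi(y_i)\phi(y_i)^\top$. The model that witnesses step $j$ satisfies $\xi_\theta^\top\Sigma_j\xi_\theta\le18\epsilon''$ and $\langle\xi_\theta,\phi(y_j)\rangle^2>\epsilon''$. By Cauchy–Schwarz, $\phi(y_j)^\top\Sigma_j^{-1}\phi(y_j)>1/18$. Hence

$$
(19/18)^n\le\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le\Big(1+\frac{32n}{\epsilon'LK}\Big)^{LK},
$$

which gives $n\lesssim LK\log(e/\epsilon')$. ∎

Call a slot $j\in[J]$ *visited* if it contains a measurement.

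**Lemma C.2.** *For any schedule, let $V$ be the number of visited slots. The laws of the record under $a$ and $\tilde a$ satisfy $\mathrm{KL}(P_a\|P_{\tilde a})\le128\,p_0(a-\tilde a)^2\,\mathbb E_aV$.*

*Proof.* By the chain rule and (8), the divergence equals $\frac12(a-\tilde a)^2\,\mathbb E_a\sum_k\kappa_k$.

A transition within slot $j$ has $|s'-e^{-\Delta}s|\le8G_j\Delta$, so $\kappa\le128G_j^2\Delta$. All such transitions together contribute at most $128G_j^2$.

Now consider a transition from slot $j$ to a later slot $j'$, treating the initial state as slot $0$ with $G_0=0$. Since $\varphi$ vanishes at the integers, $s\le G_j\min\{1,2\pi\Delta\}$ and $s'\le G_{j'}\min\{1,2\pi\Delta\}$. Both are nonnegative, so $(s'-e^{-\Delta}s)^2\le s^2+s'^2$ and $\kappa\le128(G_j^2+G_{j'}^2)$.

Each slot is entered at most once and left at most once. Hence

$$
\sum_k\kappa_k\le384\sum_{j\text{ visited}}G_j^2 .
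$$

The first measurement after clock time $j-1$ is scheduled using only the seed and observations made up to that clock time. So whether slot $j$ is visited is determined at the start of the slot. By (7), $\mathbb E_a\sum_{j\text{ visited}}G_j^2\le\frac23p_0\,\mathbb E_aV$. ∎

**Lemma C.3.** *Suppose an algorithm uses boundedly many episodes and measurements, visits at most $Q$ slots in total, and outputs $\hat u\in[K]^L$. If $4096\,p_0a_0^2Q\le L^2K$, then $\mathbb E\,\mathrm{err}(\hat u,\theta)\ge3/8$ for $\theta$ uniform on $[K]^L$.*

*Proof.* Fix $i\in[L]$ and all coordinates of $\theta$ other than $\theta_i$. For $k\in\{0,\dots,K\}$, let $\mathbb P_k$ be the law of the whole interaction when $\theta_i=k$.

For $k\ge1$, the values of $a$ under $\theta_i=0$ and $\theta_i=k$ differ by $a_0/L$ in episodes with $u_{n,i}=k$, and they agree otherwise. Let $V_n$ count the visited slots in episode $n$. The chain rule and Lemma C.2 give

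$$
\frac1K\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{128p_0a_0^2}{L^2K}\,\mathbb E_0\sum_nV_n\le\frac1{32}.
$$

By Pinsker's and Jensen's inequalities, $\frac1K\sum_{k=1}^K\mathbb P_k(\hat u_i=k)\le\frac1K+\frac18\le\frac58$. Average over the other coordinates and over $i$. ∎

### C.3 Completing the proof

**Part (a).** Take $Q=N\min\{m,J\}$ and $a_0^2=\min\{1,L^2K/(4096p_0Q)\}$. Apply Lemma C.3 to $\hat u=u_n$, with $n$ uniform on $[N]$. By Lemma C.1, the expected regret averaged over $\theta\in[K]^L$ is at least $\frac38c_0\alpha a_0N$. By (6),

$$
\alpha a_0N\gtrsim\min\Bigg\{\alpha N,\sqrt{\frac{L^2KN\gamma^2}{\min\{m,J\}}}\Bigg\},\qquad\frac{\gamma^2}{\min\{m,J\}}\ge\max\Big\{\frac{\gamma^2}m,\frac v8\Big\}.
$$

This proves (a).

**Part (b).** Take $a_0=8\epsilon/(c_0\alpha)$, which is at most one when $\epsilon\le c_0\alpha/8$. Halt the algorithm, with an arbitrary output, if it is about to exceed $N_0$ episodes or $M_0$ measurements. It still succeeds with probability at least $3/4$, and it visits at most $Q=\min\{M_0,JN_0\}$ slots.

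By Lemma C.1, an $\epsilon$-optimal policy has $\mathrm{err}\le1/8$. So $\mathbb E\,\mathrm{err}(\hat u,\theta)\le\frac14+\frac34\cdot\frac18<\frac38$. Lemma C.3 and (6) now force

$$
\min\{M_0,JN_0\}>\frac{L^2K}{4096\,p_0a_0^2}\gtrsim\frac{L^2K\gamma^2}{\epsilon^2}.
$$

Since $J\le8\gamma^2/v$, both claims follow. ∎
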